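\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Nearly exponential rates in sparse GLARMA models]{Nearly exponential rates and a sharp selection threshold in sparse GLARMA models with coefficients of both signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Poisson GLARMA model with working residuals, $s$ active covariates out of $p$, and moving average coefficients that are not all of the same sign. The process is uniformly ergodic and its likelihood is analytic. Nevertheless, the logarithm of the optimal estimation error is of order
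$$
-\,m\cdot\frac{g}{(\log m)^2}\cdot\frac{g}{(\log\log m)^2}\cdot\frac{g}{(\log\log\log m)^2}\cdots,\qquad m=n/s,
$$
where $-g$ is the sum of the negative coefficients. We first find the tail of the counts, which have no moment of any positive order. We then show that a penalized likelihood estimator attains this rate without knowing $s$, and we prove a matching lower bound. When $s\to\infty$, the bounds agree in the leading constant and give a sharp threshold for variable selection: the smallest detectable effect is the $s$-th largest count raised to the power $-1/2+o(1)$. Finally, when exactly one coefficient is positive, we obtain the limit law of the logarithm of the error of the maximum likelihood estimator, and we show that Wilks' theorem still holds.
\end{abstract}

\maketitle

\section{Introduction}

Time series of counts are recorded in finance, epidemiology and molecular biology, often with many candidate covariates of which only a few matter. Observation-driven models are popular for such data because their likelihood is explicit. A standard example is the Generalized Linear Autoregressive Moving Average (GLARMA) model of Davis, Dunsmuir and Streett \cite{DDS03,DDS05}.

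We consider this model in the form used by Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein \cite{GLOSB}. Let $x_t\in\mathbb{R}^p$ be the covariates and $\F_t=\sigma(x_u,Y_u,\ u\le t)$. Given $\F_{t-1}$ and $x_t$, the count $Y_t$ is Poisson with mean $\mu_t^\star=\exp(W_t^\star)$, where
\begin{equation}\label{eq:model}
W_t^\star=\beta_0^\star+x_t'\beta^\star+\sum_{j=1}^q\gamma_j^\star E_{t-j}^\star,\qquad E_t^\star=Y_t\exp(-W_t^\star)-1,
\end{equation}
and $E_t^\star=0$ for $t\le0$. At most $s$ entries of $\beta^\star$ are non null.

The published theory for \eqref{eq:model} is limited. For $q=1$ and no covariates, ergodicity is proved in \cite{DDS03}, and the ingredients of a central limit theorem are given in \cite{DDS05}. In general, asymptotic normality is a working hypothesis, see \cite{DS}. In \cite{GLOSB}, a variable selection method is proposed and assessed numerically, and consistency is considered for $q=1$ without covariates. Sign consistency is studied in \cite{GLOS} for independent counts. The general theory of observation-driven models \cite{DDM,DL,BGKW,SDR} relies on contraction properties of the recursion. These works leave open how accurately \eqref{eq:model} can be estimated for a general $q$, and how small an effect can be selected. Linear regression suggests that the answer to the second question is $\sqrt{\log p/n}$, see \cite{Wai}.

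The goal of this paper is to answer both questions when the $\gamma_j^\star$ take both signs. This covers $2^q-2$ of the $2^q$ sign patterns, and the coefficients may be arbitrarily small. With $g_+=\sum_j\max(\gamma_j^\star,0)$ and $g_-=\sum_j\max(-\gamma_j^\star,0)$, the answer to both questions is $e^{-b_n}$, where
\begin{equation}\label{eq:bn}
b_n=\frac{g_+}{2}\,\frac ns\,h\Big(\frac ns\Big),\qquad h(z)\asymp\prod_{k\ge1:\ \log_kz>1}\frac{g_-}{(\log_kz)^2},
\end{equation}
and $\log_k$ is the $k$-fold iterated logarithm. In fixed dimension, the error of the maximum likelihood estimator is therefore $\exp(-n/(\log n)^{2+o(1)})$. In particular, there is no nondegenerate central limit theorem at rate $\sqrt n$.

The mechanism is a cascade. Through a negative lag $j$, a large residual $r$ makes the mean as small as $e^{-|\gamma_j^\star|r}$. With about this probability a count of $1$ still occurs, and it creates a residual of size $e^{|\gamma_j^\star|r}$. Each repetition contributes one factor to the product in \eqref{eq:bn}. A positive lag then turns the last residual into a very large count $Y_t$, which measures $W_t^\star$ with error $Y_t^{-1/2}$. About $s$ such measurements determine the parameter.

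Polynomial rates faster than $\sqrt n$ are known for autoregressions with infinite variance \cite{DKL}. Exponential rates are known for explosive autoregressions \cite{And}, which are not ergodic. Here the covariates are bounded, the conditional laws are Poisson and the process is uniformly ergodic. We borrow several ideas. The role of zero counts in ergodicity comes from \cite{DDS03}. The fact that slightly more than $s$ generic noiseless measurements determine an $s$-sparse vector is familiar in compressed sensing \cite{WV}, and our covering argument is of the type used in \cite{SYC}. The lower bound uses two fuzzy hypotheses \cite{Tsy}.

Section \ref{sec:inf} defines the estimators and states the results. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} concludes.

\section{Statistical inference}\label{sec:inf}

\subsection{Estimation procedure}

Fix $q\ge2$ and $B\ge1$. We write $\|\cdot\|$ for the sup norm and $\|\beta\|_0$ for the number of non null entries of $\beta$. The parameter set is
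$$
\Theta=\big\{\delta=(\beta_0,\beta,\gamma):\ |\beta_0|\le B,\ \|\beta\|_1\le B,\ 1/B\le|\gamma_j|\le B\text{ for all }j\big\}.
$$
As in the consistency theorem of \cite{GLOSB}, each $\gamma_j$ ranges over a compact set that excludes $0$. Its sign is not known.

Let $W_t(\delta)$ be given by the recursion \eqref{eq:model} with $\delta$ in place of $\delta^\star$. The log-likelihood and the half deviance are
$$
L(\delta)=\sum_{t=1}^n\big(Y_tW_t(\delta)-e^{W_t(\delta)}\big),\qquad
\mathcal D(\delta)=\sum_{t=1}^n(Y_t\log Y_t-Y_t)-L(\delta).
$$
We consider any maximizers
$$
\widehat\delta_{\rm ML}\in\operatorname*{Argmax}_{\delta\in\Theta}L(\delta),\qquad
\widehat\delta\in\operatorname*{Argmax}_{\delta\in\Theta}\big\{L(\delta)-n^2\|\beta\|_0\big\}.
$$
The penalty $n^2$ involves no unknown quantity. It can be this large because the effect of a relevant covariate on the likelihood is much larger still.

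\subsection{Assumptions and tail of the counts}

We assume the following.
\begin{itemize}
\item[(A1)] $\delta^\star\in\Theta$, $g_+>0$, $g_->0$, $\|\beta^\star\|_0\le s\le p$ and $\|\beta^\star\|\ge1/B$.
\item[(A2)] The $x_t$ are identically distributed in $[-1,1]^p$, and $x_t$ is independent of $\F_{t-1}$. Given the other coordinates, each coordinate of $x_t$ has a density that is $B$-Lipschitz on $\mathbb R$.
\end{itemize}
Thus one effect is of constant size, the others may be arbitrarily weak, and the covariates may be correlated with each other. The dimensions $p$ and $s$, the parameter and the law of $x_t$ may change with $n$. Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $q$ and $B$.

Put $R_t=Y_t/\mu_t^\star=1+E_t^\star$. The Markov chain $(R_t,\dots,R_{t-q+1})$ is uniformly ergodic, see Section \ref{sec:blocks}. Let $\pi$ be the law of the stationary process, and set
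$$
h(z)=z\,\pi(R_t>z)\le1 .
$$
With this function $h$, the first formula in \eqref{eq:bn} is the definition of $b_n$.

\begin{theo}\label{th:tail}
Under (A1) and (A2), the function $h$ is slowly varying and has the order given in \eqref{eq:bn}. As $z\to\infty$, uniformly over the models satisfying these assumptions,
$$
h(z)\sim\frac{g_-\,h(\log z)}{(\log z)^2},\qquad \pi(\log Y_t>z)\sim\pi(W_t^\star>z)\sim\frac{g_+\,h(z)}{z}.
$$
\end{theo}

In particular, under $\pi$, $Y_t^\varepsilon$ has infinite expectation for every $\varepsilon>0$.

\subsection{Rates of estimation and selection}

We now also assume
\begin{itemize}
\item[(A3)] $\log p+\log^4n=o(b_n)$, and either $s\to\infty$ or $s$ is fixed.
\end{itemize}
The first condition holds whenever $s\log(ep)\le n^{1-\varepsilon}$ for some $\varepsilon>0$.

If $s\to\infty$, we call $\rho$ \emph{subcritical} if it is a constant in $(0,1)$, and \emph{supercritical} if it is a constant larger than $1$. If $s$ is fixed, these words mean that $\rho=\rho_n$ is a positive sequence tending to $0$, respectively to $\infty$. We write $\beta_{\min}$ for the smallest modulus of a non null entry of $\beta$.

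\begin{theo}\label{th:up}
Assume (A1)--(A3) and let $\rho$ be subcritical. Then
$$
\P\big(\|\widehat\delta-\delta^\star\|\le e^{-\rho b_n}\big)\to1 .
$$
If $\beta^\star_{\min}>e^{-\rho b_n}$, then $\P(\operatorname{sign}\widehat\beta=\operatorname{sign}\beta^\star)\to1$. When $s=p$, the error bound also holds for $\widehat\delta_{\rm ML}$.
\end{theo}

The next theorem shows that this is optimal near every parameter, even when $\beta_0^\star$ and $\gamma^\star$ are known. Let $\P_\beta$ be the law under $(\beta_0^\star,\beta,\gamma^\star)$, and let
$$
\mathcal V_n=\{\beta:\ \|\beta\|_0\le s,\ \|\beta-\beta^\star\|\le e^{-b_n}\}.
$$

\begin{theo}\label{th:low}
Assume (A1)--(A3) and let $\rho$ be supercritical.
\begin{itemize}
\item[(i)] For every estimator $\widetilde\beta$, $\ \inf_{\beta\in\mathcal V_n}\P_\beta(\|\widetilde\beta-\beta\|\le e^{-\rho b_n})\to0$.
\item[(ii)] If $\|\beta^\star\|_0=s-1$ and $\beta^\star_{\min}\ge2e^{-b_n}$, then every estimator $\widetilde S$ of the support satisfies
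$$
\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal V_n,\ \beta_{\min}\ge e^{-\rho b_n}}\P_\beta(\widetilde S\ne\operatorname{supp}\beta)\ge\frac12 .
$$
\end{itemize}
\end{theo}

When $s\to\infty$, the optimal error and the selection threshold are thus both $e^{-(1+o(1))b_n}$. They can be read from the data: by Lemma \ref{lem:count}, the $s$-th largest count $Y_{(s)}$ satisfies $\log Y_{(s)}/(2b_n)\to1$ in probability.

The two theorems follow from three propositions, which are proved in Section \ref{sec:proofs}. The first two concern all the sparse parameters that fit the data even roughly, namely those in
$$
\mathcal C_n=\{\delta\in\Theta:\ \|\beta\|_0\le s,\ \mathcal D(\delta)\le n^4\}.
$$

\begin{prop}\label{pr:beta}
Under the assumptions of Theorem \ref{th:up}, with probability tending to $1$, every $\delta\in\mathcal C_n$ satisfies $\|\beta-\beta^\star\|\le e^{-\rho b_n}$.
\end{prop}

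\begin{prop}\label{pr:gamma}
Under the assumptions of Theorem \ref{th:up}, with probability tending to $1$, every $\delta\in\mathcal C_n$ satisfies $\|(\beta_0,\gamma)-(\beta_0^\star,\gamma^\star)\|\le e^{-\rho b_n}$.
\end{prop}

For the third, choose a set $S$ of $s-1$ indices and $i_0\notin S$ with $\operatorname{supp}\beta^\star\subset S\cup\{i_0\}$. Let $\mathbb Q_\tau$ be the law of $(x_t,Y_t)_{t\le n}$ under $\P_\beta$ when $\beta$ is drawn as follows: $\beta_S$ is uniform on the cube $\|\beta_S-\beta_S^\star\|\le e^{-b_n}$, $\beta_{i_0}=\beta_{i_0}^\star+\tau$, and the other entries are null.

\begin{prop}\label{pr:mix}
Under the assumptions of Theorem \ref{th:low}, the total variation distance between $\mathbb Q_\tau$ and $\mathbb Q_0$ tends to $0$ uniformly in $0\le\tau\le e^{-\rho b_n}$.
\end{prop}

\subsection{Limit distributions}

The last result covers in particular both mixed sign patterns for $q=2$.

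\begin{theo}\label{th:law}
Consider a fixed model satisfying (A1) and (A2), with $\delta^\star$ interior to $\Theta$ and exactly one positive $\gamma_j^\star$. Let $d=p+q+1$, and let $\Gamma_d$ be a sum of $d$ independent standard exponential variables. Then, in distribution,
$$
\frac{-2\log\|\widehat\delta_{\rm ML}-\delta^\star\|}{g_+\,n\,h(n)}\longrightarrow\frac1{\Gamma_d},\qquad
2\big(L(\widehat\delta_{\rm ML})-L(\delta^\star)\big)\longrightarrow\chi^2_d .
$$
\end{theo}

Likelihood ratio confidence regions therefore keep their nominal level in this case. The proof shows that the statistic is asymptotically determined by the $d$ largest counts.

\section{Proofs}\label{sec:proofs}

\subsection{Notation and decomposition into blocks}\label{sec:blocks}

We write ``w.h.p.'' for ``with probability tending to $1$''. Put $a=\beta_0-\sum_j\gamma_j$ and $R_t(\delta)=Y_te^{-W_t(\delta)}$, with $R_t(\delta)=1$ for $t\le0$. Then
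\begin{equation}\label{eq:rec}
W_t(\delta)=a+x_t'\beta+\sum_{j=1}^q\gamma_jR_{t-j}(\delta).
\end{equation}
Let $\xi_t=x_t'\beta^\star$, and let $U_t=W_t^\star-\xi_t$, which is $\F_{t-1}$-measurable. Conditioning on all coordinates of $x_t$ but one gives
\begin{equation}\label{eq:ball}
\P(|v'x_t-z|\le\varepsilon)\le2B\varepsilon/\|v\|\qquad(v\ne0,\ z\in\mathbb R).
\end{equation}
It also shows that $\xi_t$ has a $C$-Lipschitz density $f$, supported in $[-B,B]$.

Since $\E[R_t|\F_{t-1}]=1$, we have $\P(R_t>z|\F_{t-1})\le1/z$. Hence, whatever the past, with probability at least $c$ the next $q$ values of $R$ are at most $2$ and the $q$ counts after them are null. This is Doeblin's condition, and it gives uniform ergodicity. From now on we call the $R_t$ residuals.

Cut the series each time the current piece ends with $q$ null counts. The pieces are the \emph{blocks} $0,1,2,\dots$ Given the past at any stopping time, the remaining length of the current block has a geometric tail with uniform constants. Blocks $1,2,\dots$ are independent and identically distributed, and independent of block $0$. In each of them, $W_t(\delta)$ depends only on the data of that block, for every $\delta$.

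When we consider one such block, we number its times $1,\dots,\ell$ and put $R_t=0$ for $t\le0$. Let $\bar\ell=\E\ell$. We have $\{t\le\ell\}\in\F_{t-1}$, and $u+q\le\ell$ whenever $u\le\ell$ and $Y_u\ne0$. The stationary probability of an event concerning time $t$ is its expected number of occurrences in a block divided by $\bar\ell$. Successive conditioning gives, for $m\le3$,
\begin{equation}\label{eq:multi}
\E\,\#\{u_1<\dots<u_m\le\ell:\ R_{u_i}>z_i\text{ for all }i\}\le C/(z_1\cdots z_m).
\end{equation}
This bound also holds for block $0$.

Fix $C_0$ such that a block is longer than $C_0\log n$ with probability at most $n^{-2}$, and put $N^\pm=\lfloor n/\bar\ell\pm n^{2/3}\rfloor$. Let $\Omega_n$ be the event on which:
\begin{itemize}
\item block $N^-$ ends before time $n$, and block $N^+$ ends between times $n$ and $2n$;
\item blocks $0,\dots,N^+$ have length at most $C_0\log n$;
\item $\max_{t\le2n}R_t\le n^2$ and $\sum_{t\le2n}(Y_t-\mu_t^\star)^2/\mu_t^\star<n^2$.
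\end{itemize}
By the inequalities of Markov and Chebyshev, $\Omega_n$ holds w.h.p. On $\Omega_n$, the inequality $\log z\le z-1$ gives $\mathcal D(\delta^\star)<n^2$.

\subsection{Bounds on the first and second derivatives of $W_t$}

\begin{lemma}\label{lem:der}
Fix $A\ge1$, and let $\|\gamma\|\le B$. Suppose that $t$ is among the first $C_0\log n$ times of its block, and that $R_u(\delta)\le n^A$ at all earlier times $u$ of this block. Then the partial derivatives of orders $1$ and $2$ of $W_t$ are bounded by $M=\exp(C_A\log^2n)$ on the $\ell_1$ ball of radius $1/M$ around $\delta$.
\end{lemma}

\begin{proof}
For a partial derivative $\partial$, Equation \eqref{eq:rec} gives
$$
\partial W_t=\partial a+x_t'\partial\beta+\sum_jR_{t-j}(\delta)\,(\partial\gamma_j-\gamma_j\partial W_{t-j}),
$$
with $\partial W_u=0$ for $u\le0$. We argue by induction along the block. While the first derivatives are at most $M$, the earlier $W_u$ move by at most $1$ on the ball, so the earlier residuals stay below $en^A$. Each step then multiplies the bound on the first derivatives by at most $Cn^A$, and there are at most $C_0\log n$ steps. The second derivatives obey the same linear recursion, with an additional term bounded by $Cn^A$ times the square of the bound on the first derivatives.
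\end{proof}

All perturbations below involve at most $3n$ coordinates. Changing the norm, or passing to operator norms, therefore only changes the constant in $M$.

\subsection{Proof of Theorem \ref{th:tail}}

In this subsection we omit the stars on $a$ and $\gamma$. By a change of variables, the law of $R_t$ given $\F_{t-1}$ has on $(0,\infty)$ the density
\begin{equation}\label{eq:K}
K_t(r)=\frac1r\sum_{m\ge1}f\big(\log(m/r)-U_t\big)\,e^{-m/r}\frac{(m/r)^m}{m!},
\end{equation}
where the $m$-th term corresponds to $Y_t=m$. Since $m^m/m!\le e^m$, we have for $r\ge6$
\begin{equation}\label{eq:K2}
K_t(r)=r^{-2}f(-\log r-U_t)+O(r^{-3}),\qquad \P(R_t\ge r,\,Y_t\ge3\,|\,\F_{t-1})\le Cr^{-3}.
\end{equation}
For $r\le6$, a nonzero term requires both $1/r$ and $m$ to be at most $Ce^{U_t}$. Hence
\begin{equation}\label{eq:K3}
\sup_{r>0}K_t(r)\le C(1+e^{2U_t}).
\end{equation}

Let $c_0=1/(2qB)$. For $y$ large, we call a time $u$ \emph{isolated} if, for $1\le i\le q$,
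\begin{equation}\label{eq:iso}
R_{u-i}\le y^{2/3}\qquad\text{and}\qquad|R_{u+i}-\one\{\gamma_i>0\}|\le y^{-3}.
\end{equation}

\begin{lemma}\label{lem:iso}
The expected number of times $u\le\ell$ that satisfy $R_u\ge c_0y$ and are not isolated is $O(y^{-7/3})$.
\end{lemma}

\begin{proof}
By \eqref{eq:multi} and \eqref{eq:K2}, the times with $R_u>y^3$ or $Y_u\ge3$ contribute $O(y^{-3})$. At the other times, $|U_u|\le C\log y$. Suppose that one of $R_{u-1},\dots,R_{u-q}$ exceeds $y^{2/3}$. Since all $|\gamma_i|\ge1/B$, its contribution to $U_u$ must be cancelled, so a second one exceeds $cy^{2/3}$. By \eqref{eq:multi}, such triples contribute $O(y^{-7/3})$.

Suppose now that $R_u\ge c_0y$ and that the first part of \eqref{eq:iso} holds. If the second part holds at lags $1,\dots,i-1$, then $W^\star_{u+i}=\gamma_iR_u+O(y^{2/3})$. If $\gamma_i<0$, the count $Y_{u+i}$ is nonzero with conditional probability at most $e^{-cy}$. If $\gamma_i>0$, then $R_{u+i}$ has conditional mean $1$ and variance at most $e^{-cy}$. So, given $\F_u$, the second part of \eqref{eq:iso} fails with probability at most $Ce^{-cy}$.
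\end{proof}

For an isolated $u$ and $1\le j\le q$, we have
\begin{equation}\label{eq:zeta}
U_{u+j}=\gamma_jR_u+\zeta_{u,j}+O(y^{-3}),\qquad
\zeta_{u,j}=a+\sum_{i>j}\gamma_iR_{u+j-i}+\sum_{i<j}\gamma_i\one\{\gamma_{j-i}>0\}.
\end{equation}
The variable $\zeta_{u,j}$ is $\F_{u-1}$-measurable, and it is $O(y^{2/3})$ under the first part of \eqref{eq:iso}.

For later use we also treat blocks with a prescribed beginning. Put $v_q=1$ and $v_{j-1}=v_j+j$ for $j=q,\dots,1$. Let $\mathcal E_0$ be the event that $Y_t=1$ for $t\in\{v_q,\dots,v_0\}$ and $Y_t=0$ for the other $t\le v_0$. On $\mathcal E_0$ we have $v_0<\ell$, and $W_t(\delta)$ and $R_t(\delta)$ are bounded by $C$ for $t\le v_0$ and $\delta\in\Theta$. Moreover $\P(\mathcal E_0)\ge c$.

Let $\mathcal E$ be either $\mathcal E_0$, with $t_0=v_0$, or the sure event, with $t_0=0$. Define
$$
\varphi_{\mathcal E}(y)=\E\Big[\one_{\mathcal E}\sum_{t\le\ell}f(-y-U_t)\Big].
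$$
This function is bounded by $C$ and is $C$-Lipschitz. For the sure event we denote it by $\varphi$. Then $\varphi/\bar\ell$ is the stationary density of $-W_t^\star$.

\begin{lemma}\label{lem:phi}
For $y\ge C$, we have $\varphi_{\mathcal E}(y)\ge\exp(-C\log y\log\log y)$ and
\begin{equation}\label{eq:phi}
\varphi_{\mathcal E}(y)=y^{-2}\sum_{j:\,\gamma_j<0}|\gamma_j|\,\varphi_{\mathcal E}\big(\log(y/|\gamma_j|)\big)+O(y^{-7/3}).
\end{equation}
\end{lemma}

\begin{proof}
A nonzero term in $\varphi_{\mathcal E}(y)$ has $U_t=-y+O(1)$. So $R_u\ge c_0y$ for some $u=t-j$ with $\gamma_j<0$. If this $u$ is isolated, it is unique. Let $I_u$ be the indicator of the first part of \eqref{eq:iso}. Lemma \ref{lem:iso} and \eqref{eq:zeta} give
$$
\varphi_{\mathcal E}(y)=\sum_{j:\,\gamma_j<0}\E\Big[\one_{\mathcal E}\sum_{t_0<u\le\ell}I_u\,f\big(|\gamma_j|R_u-y-\zeta_{u,j}\big)\Big]+O(y^{-7/3}).
$$
Here we used that a nonzero term on the right also has $R_u\ge c_0y$.

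We now integrate $R_u$ given $\F_{u-1}$. Only the values $r=r_j+O(y^{2/3})$ contribute, where $r_j=y/|\gamma_j|$. For these values, \eqref{eq:K2} gives $K_u(r)=r_j^{-2}f(-\log r_j-U_u)+O(y^{-7/3})$. The integral is therefore
$$
|\gamma_j|\,y^{-2}f(-\log r_j-U_u)+O(y^{-7/3}).
$$
By \eqref{eq:multi}, removing $I_u$ now costs $O(y^{-8/3})$. The terms with $u\le t_0$ can be added because they vanish on $\mathcal E$. This proves \eqref{eq:phi}.

For the lower bound, fix $j$ with $\gamma_j<0$ and an interval $[z_0-2c_1,z_0+2c_1]$, with $c_1\ge c$, on which $f\ge c$. We use the following step, for a large $z$. Suppose that the $q$ residuals before $u$ are at most $z^{2/3}$, and that $K_u\ge\kappa$ within distance $Cz^{2/3}$ of $z/|\gamma_j|$. Then, with conditional probability at least $c\kappa$,
$$
|z+U_{u+j}+z_0|\le c_1\quad\text{and the $q$ residuals before $u+j$ are at most }Cz .
$$
Indeed, by \eqref{eq:zeta} at level $z$, it suffices that $R_u$ fall in a suitable interval of length $c_1/|\gamma_j|$ and that the second part of \eqref{eq:iso} hold.

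On $\mathcal E$, start from $u=t_0+1$, where $U_u$ is bounded. For $r\ge C$, some integer $m\asymp r$ has $\log(m/r)-U_u$ in the chosen interval. So $K_u(r)\ge e^{-Cr\log r}$ by \eqref{eq:K}. Apply the step with $z=\log r_j$ and $\kappa=\exp(-C\log y\log\log y)$. If it succeeds, \eqref{eq:K2} gives $K_{u+j}(r)\ge cy^{-2}$ for $r=r_j+O(y^{2/3})$. Apply the step again at time $u+j$, with $z=y$. If it succeeds, $f(-y-U_{u+2j})\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
By the lower bound in Lemma \ref{lem:phi}, the sum in \eqref{eq:phi} is at least $y^{-1/12}$ for $y\ge C$. Since $\varphi_{\mathcal E}$ is Lipschitz, this sum changes by $O(1/y)$ when $y$ changes by at most $1$. Hence
\begin{equation}\label{eq:shift}
\varphi_{\mathcal E}(y+v)=\varphi_{\mathcal E}(y)\big(1+O(y^{-1/4})\big),\qquad|v|\le1 .
\end{equation}
Inserting this in \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:phi2}
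\varphi_{\mathcal E}(y)=g_-\,y^{-2}\varphi_{\mathcal E}(\log y)\big(1+O((\log y)^{-1/4})\big).
\end{equation}
In particular, $\varphi_{\mathcal E}$ is regularly varying with index $-2$.

Iterate \eqref{eq:phi2} until the argument lies in $[A,e^A]$, for a large constant $A$. On this interval $\varphi_{\mathcal E}\asymp1$. The sum of the relative errors is bounded, because each argument is the exponential of the next one. So $\varphi_{\mathcal E}(\log z)$ has the order of the product in \eqref{eq:bn}, for both choices of $\mathcal E$.

By \eqref{eq:K2} and \eqref{eq:shift},
\begin{equation}\label{eq:Rtail}
\E\big[\one_{\mathcal E}\,\#\{u\le\ell:R_u>z\}\big]=\int_z^\infty\frac{\varphi_{\mathcal E}(\log r)}{r^2}\,dr+O(z^{-2})\sim\frac{\varphi_{\mathcal E}(\log z)}{z}.
\end{equation}
Thus $h(z)\sim\varphi(\log z)/\bar\ell$. This proves the assertions on $h$, and also that
\begin{equation}\label{eq:slow}
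h(z')\sim h(z)\quad\text{whenever}\quad\log z'\sim\log z\to\infty .
\end{equation}

If $U_t>z$, then $R_{t-j}\ge c_0z$ for some $j$ with $\gamma_j>0$. By Lemma \ref{lem:iso} and \eqref{eq:zeta}, the times with $U_t>z$ correspond, up to an expected number $O(z^{-7/3})$, to the pairs $(u,j)$ with $\gamma_jR_u>z+O(z^{2/3})$. Hence
\begin{equation}\label{eq:Utail}
\E\,\#\{t\le\ell:U_t>z\}\sim\bar\ell\,g_+h(z)/z .
\end{equation}
Since $|\xi_t|\le B$, this gives the tail of $W_t^\star$. Finally, $\log Y_t=W_t^\star+\log R_t$, where $\pi(\log R_t>\sqrt z)\le e^{-\sqrt z}$ and $R_t$ has conditional mean $1$ and variance $e^{-W_t^\star}$. So $\log Y_t$ has the same tail. All these estimates are uniform under (A1) and (A2).
\end{proof}

\subsection{Proof of Proposition \ref{pr:beta}}

Since $h\le1$, Assumption (A3) implies $n/s\to\infty$. We first establish two lemmas.

\begin{lemma}\label{lem:count}
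Let $|\log\rho|=o(\log(n/s))$. The number of times with $U_t>2\rho b_n$ in blocks $1,\dots,N^\pm$ has mean $(1+o(1))s/\rho$ and variance at most $Cs/\rho$. W.h.p., block $0$ contains no such time.
\end{lemma}

\begin{proof}
The mean follows from \eqref{eq:slow} and \eqref{eq:Utail}. After the first such time in a block, the remaining length has a geometric tail. So the second moment of the number of such times in one block is at most $C$ times its mean. The blocks are independent, which gives the variance. The last claim follows from \eqref{eq:multi}.
\end{proof}

\begin{lemma}\label{lem:fit}
W.h.p., for all $\delta\in\mathcal C_n$ and all $t$ in blocks $1,\dots,N^-$:
\begin{itemize}
\item[(i)] $|W_t(\delta)-W_t^\star|\le n^3e^{-U_t/2}$ if $U_t\ge5\log n$;
\item[(ii)] $R_t(\delta)\le n^C$, so that Lemma \ref{lem:der} applies at $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We work on $\Omega_n$. Let $\psi(z)=e^z-1-z$. The $t$-th term of $\mathcal D(\delta)$ is $Y_t\psi(W_t(\delta)-\log Y_t)$ if $Y_t\ge1$, and $e^{W_t(\delta)}$ if $Y_t=0$. Each term is nonnegative, hence at most $n^4$. If $U_t\ge5\log n$, then $Y_t\ge\mu_t^\star/2$ and $|W_t(\delta)-\log Y_t|\le2n^2Y_t^{-1/2}$. Since $\delta^\star\in\mathcal C_n$, this proves (i).

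By Lemma \ref{lem:count} and (A3), w.h.p.\ there is a time with $U_t\ge5\log n$. Then (i) forces $\gamma$ to have a positive entry, since otherwise $W_t(\delta)\le C$.

On $\Omega_n$ we have $\log Y_t\le Cn^2$. Hence $|W_t(\delta)|\le2n^4$ if $Y_t\ge1$, and $W_t(\delta)\le4\log n$ if $Y_t=0$. Let $u_1<\dots<u_m$ be the times of the nonzero counts in a block. Their gaps are at most $q$. For $i<m$, Equation \eqref{eq:rec} at time $u_{i+1}$ and the bound $|\gamma_j|\ge1/B$ give
$$
R_{u_i}(\delta)\le C\Big(n^4+\max_{l<i}R_{u_l}(\delta)\Big).
$$
For $i=m$, the same inequality follows from \eqref{eq:rec} at a time $u_m+j$ with $\gamma_j>0$. Since $m\le C_0\log n$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:beta}]
If $s\to\infty$, choose constants $\rho<\rho'<\rho''<1$, on which $c$ may now depend. If $s$ is fixed, increasing $\rho$ only strengthens the claim. We may then assume that $\rho\ge1/\log n$ and $\log p+\log^4n=o(\rho b_n)$, and we take $\rho'=2\rho$, $\rho''=3\rho$. Put
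$$
\lambda=\rho'b_n,\qquad\eta=n^3e^{-\lambda},\qquad k=\lceil s/\rho''\rceil .
$$
In both cases $k\to\infty$, $k-s\ge ck$, $\lambda-\rho b_n\ge c\lambda$ and $\log p+\log^4n=o(\lambda)$.

Let $t_1<\dots<t_k$ be the first $k$ times after block $0$ with $U_t>2\lambda$. By Lemma \ref{lem:count}, they lie w.h.p.\ in blocks $1,\dots,N^-$. We have $\{t_i=t\}\in\F_{t-1}$, and $W_t(\delta)-W_t^\star$ is the sum of $x_t'(\beta-\beta^\star)$ and an $\F_{t-1}$-measurable variable. For a fixed $\delta$, \eqref{eq:ball} therefore gives
\begin{equation}\label{eq:kfit}
\P\big(|W_{t_i}(\delta)-W_{t_i}^\star|\le2\eta\text{ for all }i\le k\big)\le\big(C\eta/\|\beta-\beta^\star\|\big)^k .
\end{equation}

Let $r=2^me^{-\rho b_n}\le2B$ with $m\ge0$. Consider the $\delta\in\Theta$ with $\|\beta\|_0\le s$ and $r<\|\beta-\beta^\star\|\le2r$. Treating each set of $s$ indices separately, we find inside this set an $(\eta/M)$-net with at most
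$$
p^s\,(CMr/\eta)^s\,(CM/\eta)^{q+1}
$$
points. If the set meets $\mathcal C_n$, then Lemmas \ref{lem:der} and \ref{lem:fit} show that a point of the net satisfies the event in \eqref{eq:kfit}. The probability that some point of the net does so is at most
$$
\exp\big(Ck(\log p+\log^2n)+(q+1)\lambda-(k-s)(\lambda-\rho b_n)\big)\le e^{-ck\lambda}.
$$
There are $O(\lambda)$ values of $r$, and the result follows.
\end{proof}

\subsection{Proof of Proposition \ref{pr:gamma}}

The current covariate does not separate different values of $(\beta_0,\gamma)$. We use instead the randomness of the residuals along the cascade.

Let $j_+$ be the smallest lag with $\gamma_j^\star>0$, and let $\log^4n\le z\le Cn$. In a block, let $u$ be the first time with $R_u>\log^3n$, if there is one, and put $T=u+j_+$. We call the block \emph{clean at level $z$} if
$$
\ell\le C_0\log n,\qquad z<R_u\le n^2,\qquad Y_t=0\ \text{ for }u<t<T .
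$$
By \eqref{eq:multi}, the probability that a residual above $z$ follows one above $\log^3n$ is at most $C/(z\log^3n)$. If $R_u>z$, a nonzero count strictly between $u$ and $T$ has conditional probability at most $Ce^{-cz}$. The events $\ell>C_0\log n$ and $R_u>n^2$ have probability $O(n^{-2})$. Since $h(z)\ge c(\log z)^{-5/2}$, we get
\begin{equation}\label{eq:clean}
\P\Big(\max_{t\le\ell}R_t>z,\text{ the block is not clean at level }z\Big)=o\big(h(z)/z\big).
\end{equation}
In a clean block, $U_T=\gamma^\star_{j_+}R_u+O(\log^3n)$. Moreover, every $t<T$ with $Y_t\ne0$ has $U_t\le C\log^3n$. At these times \eqref{eq:K3} gives $\sup K_t\le Q:=\exp(C\log^3n)$.

Take $\lambda=\rho'b_n$ as in the previous proof. Call a block \emph{useful} if it satisfies $\mathcal E_0$ and is clean at level $z=3B\lambda$. In a useful block, $U_T>2\lambda$. After the first residual above $z$, the expected remaining length is at most $C$. So \eqref{eq:Rtail} and \eqref{eq:clean} show that a block is useful with probability at least $ch(z)/z\ge cs/(n\rho')$. The number of useful blocks among blocks $1,\dots,N^-$ therefore tends to infinity in probability.

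\begin{lemma}\label{lem:small}
Let $\delta=(\beta_0,\beta^\star,\gamma)\in\Theta$, $\delta\ne\delta^\star$, and $D_t=W_t(\delta)-W_t^\star$. For all $\varepsilon>0$,
$$
\P(\text{the block is useful},\ |D_T|\le\varepsilon)\le e^{C\log^4n}\big(\varepsilon/\|\delta-\delta^\star\|\big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Put $\alpha_j=\gamma_je^{-a}$. Within the block, $W_t(\delta)=a+V_t(\alpha)$, where
\begin{equation}\label{eq:V}
V_t(\alpha)=\xi_t+\sum_j\alpha_jY_{t-j}e^{-V_{t-j}(\alpha)} .
\end{equation}
Let $r=\|(a,\alpha)-(a^\star,\alpha^\star)\|\asymp\|\delta-\delta^\star\|$. We may assume that $\varepsilon<r/2$. If $\|\alpha-\alpha^\star\|\le r/M^2$, then $|a-a^\star|=r$, and Lemma \ref{lem:der} gives $|D_T|\ge r/2$ in every useful block. So we may also assume that $\|\alpha-\alpha^\star\|>r/M^2$.

On $\mathcal E_0$, the nonzero counts up to time $v_j$ are more than $j$ steps apart. Hence $V_{v_j}(\alpha)$ is a $C$-Lipschitz function of $(\alpha_{j+1},\dots,\alpha_q)$ alone. Since $\gamma_je^{-D_t}=e^{a^\star}\alpha_je^{V_t(\alpha^\star)-V_t(\alpha)}$, we get
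$$
|\alpha_j-\alpha_j^\star|\le C|\gamma_je^{-D_{v_j}}-\gamma_j^\star|+C\max_{i>j}|\alpha_i-\alpha_i^\star| .
$$
By downward induction on $j$,
\begin{equation}\label{eq:start}
\max_j|\gamma_je^{-D_{v_j}}-\gamma_j^\star|\ge c\|\alpha-\alpha^\star\|\ge cr/M^2\qquad\text{on }\mathcal E_0 .
\end{equation}

We now propagate this discrepancy up to time $T$. Fix the times $u_1<\dots<u_m$ of the nonzero counts before $T$, and the value $u_{m+1}$ of $T$. In a useful block there are at most $n^C$ possibilities. Let $j_i=u_{i+1}-u_i\le q$, and set
$$
\Delta_i=\min\big(1,|\gamma_{j_i}e^{-D_{u_i}}-\gamma^\star_{j_i}|\big)\quad(i\le m),\qquad\Delta_{m+1}=\min(1,|D_{u_{m+1}}|).
$$
In all cases $\Delta_i\ge c\min(1,|D_{u_i}-z_i|)$, where $z_i=\log|\gamma_{j_i}/\gamma^\star_{j_i}|$ for $i\le m$ and $z_{m+1}=0$. Moreover,
$$
D_t=a-a^\star+\sum_j(\gamma_je^{-D_{t-j}}-\gamma_j^\star)R_{t-j},
$$
so $D_t$ is $\F_{t-1}$-measurable.

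Let $A_i\in\F_{u_i-1}$ be the event that the nonzero counts before $u_i$ occur exactly at $u_1,\dots,u_{i-1}$, and that $\sup K_t\le Q$ at these times. On $A_{i+1}$, the variable $D_{u_{i+1}}$ is an affine function of $R_{u_i}$ with $\F_{u_i-1}$-measurable coefficients, whose slope has modulus at least $\Delta_i$. A subprobability density $K\le Q$ satisfies $\int K(v)|v-v'|^{-1/2}dv\le4Q+1$ for every $v'$. Hence
$$
\E\big[\Delta_{i+1}^{-1/2}\one_{A_{i+1}}\,\big|\,\F_{u_i-1}\big]\le CQ\,\Delta_i^{-1/2}\one_{A_i}.
$$
By \eqref{eq:start}, on $\mathcal E_0$ some $i\le q$ satisfies $\Delta_i\ge cr/M^2$. For each $i\le q$, iterate the last inequality from $i$ to $m$ on the event $\{\Delta_i\ge cr/M^2\}$, and apply Markov's inequality. Summing over $i$ and over the choices of times gives the bound $n^C(CQ)^{C_0\log n}M(\varepsilon/r)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:gamma}]
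Apply Proposition \ref{pr:beta} with $\rho'$, which is subcritical. For $\delta\in\mathcal C_n$, put $\bar\delta=(\beta_0,\beta^\star,\gamma)$. By Lemmas \ref{lem:der} and \ref{lem:fit}, w.h.p.\ the following holds for all $\delta\in\mathcal C_n$ and in every useful block among blocks $1,\dots,N^-$: the function $W_T$ is $M$-Lipschitz within distance $1/(2M)$ of $\bar\delta$, and
$$
|W_T(\bar\delta)-W_T^\star|\le\eta':=2Me^{-\lambda}.
$$

For $r\ge\eta'$, take an $(\eta'/M)$-net of the points $\bar\delta\in\Theta$ of this form with $r<\|\bar\delta-\delta^\star\|\le2r$. It can be chosen with at most $(CMr/\eta')^{q+1}$ points. By Lemma \ref{lem:small} and independence, the probability that some point of the net has $|D_T|\le2\eta'$ in $2q+4$ useful blocks is at most
$$
(CMr/\eta')^{q+1}\big(ne^{C\log^4n}\big)^{2q+4}(2\eta'/r)^{q+2}\le e^{C\log^4n}\,\eta'/r .
$$
The sum over $r=2^me^{-\rho b_n}$, $m\ge0$, is at most $\exp(C\log^4n-c\lambda)$, which tends to $0$. Since w.h.p.\ there are at least $2q+4$ useful blocks, the result follows.
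\end{proof}

\subsection{Proof of Proposition \ref{pr:mix}}

We show that a change of $\beta_{i_0}$ can be compensated by a change of $\beta_S$ that leaves the means of all the large counts exactly unchanged.

If $s\to\infty$, choose $1<\rho'<\rho$. If $s$ is fixed, we may assume that $\rho\le\log n$, and we take $\rho'=\rho/2$. Let $\lambda=\rho'b_n$. As data we take blocks $0,\dots,N^+$, with $N^+$ computed at $\delta^\star$. Let $\beta$ lie in the cube defining $\mathbb Q_0$. In this proof, $\xi_t$, $U_t$, $\mu_t^\star$ and $\Omega_n$ refer to the true value $\beta$.

By (A1) and (A2), the laws of $x_t'\beta$ and $x_t'\beta^\star$ are at total variation distance at most $C\|\beta-\beta^\star\|_1\le Cse^{-b_n}$. So the two sequences $(\xi_t,Y_t)_{t\le2n}$ can be coupled to agree w.h.p. Consequently, uniformly in $\beta$, w.h.p.\ $\Omega_n$ holds and, by Lemma \ref{lem:count}, the set $\mathcal T^\star=\{t:U_t>2\lambda\}$ has at most $s-1$ elements.

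The set $\mathcal T=\{t:Y_t>ne^{2\lambda}\}$ depends on the data only. On $\Omega_n$ we have $\mathcal T\subset\mathcal T^\star$, and $\mu_t^\star\le2ne^{2\lambda}$ for $t\notin\mathcal T$.

\smallskip
\emph{The Jacobian at the large counts.} Let $J_t\in\mathbb R^S$ be the gradient of $W_t$ with respect to $\beta_S$. It is the sum of $x_{t,S}$ and a function of the earlier data of its block. Let $F_t$ be the span of the $J_u$, $u\in\mathcal T^\star$, where $u$ lies in another block or earlier in the same block.

Condition on the other blocks and on the past of the block of $t$. If $F_t\ne\mathbb R^S$, apply \eqref{eq:ball} to a unit normal vector of $F_t$. The Euclidean distance from $J_t$ to $F_t$ is then below $n^{-3}$ with probability at most $Cn^{-5/2}$. The expected total length of the data is $O(n)$, and $|\mathcal T^\star|\le|S|$ w.h.p. So w.h.p.\ this distance is at least $n^{-3}$ for every $t\in\mathcal T^\star$.

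Suppose then that $\|\sum_{t\in\mathcal T^\star}w_tJ_t\|_2\le1$. Projecting orthogonally to $F_t$ gives
$$
|w_t|\le n^3\Big(1+M\sum_u|w_u|\Big),
$$
where $u$ runs over the later elements of $\mathcal T^\star$ in the block of $t$. Backward induction in each block yields $\|w\|\le\exp(C\log^3n)$. Hence the matrix $J$ with rows $J_t$, $t\in\mathcal T$, satisfies
\begin{equation}\label{eq:J}
\|(JJ')^{-1}\|_{\rm op}\le\exp(C\log^3n).
\end{equation}

\smallskip
\emph{A flow that nearly preserves the likelihood.} For fixed data, define a vector field on $\mathbb R^{S\cup\{i_0\}}$, wherever $J$ has full row rank, by
$$
\dot\beta_{i_0}=1,\qquad\dot\beta_S=-J'(JJ')^{-1}\big(\partial W_t/\partial\beta_{i_0}\big)_{t\in\mathcal T}.
$$
If $\mathcal T$ is empty, we take $\dot\beta_S=0$. The flow of this field keeps $W_t$ constant for $t\in\mathcal T$. When $\Omega_n$ and \eqref{eq:J} hold, Lemma \ref{lem:der} shows that the field and its divergence are bounded by $M'=\exp(C\log^3n)$ within distance $1/M'$ of $\beta$.

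Let $G$ be the set of pairs (data, $\beta$) for which $\Omega_n$ and \eqref{eq:J} hold and $\beta_S$ is at distance more than $\tau M'$ from the boundary of the cube. Since $s\tau M'e^{b_n}\to0$, the set $G$ has probability $1-o(1)$ when $\beta$ is uniform on the cube.

For fixed data, let $\Phi$ be the flow at time $\tau$. It maps the section of $G$ injectively into the cube defining $\mathbb Q_\tau$, with Jacobian determinant $\exp(O(\tau M'))=1+o(1)$. It changes each $W_t$ by at most $\Delta=\tau MM'$. So it changes the log-likelihood by at most
$$
\sum_{t\notin\mathcal T}\big(|Y_t-\mu_t^\star|\Delta+\mu_t^\star\Delta^2\big)\le Cn^3\big(e^\lambda\Delta+e^{2\lambda}\Delta^2\big)=o(1),
$$
because $e^\lambda\Delta\le\exp(C\log^3n-(\rho-\rho')b_n)$.

Let $m_\tau$ be the marginal density of the data, and let $m_0^G\le m_0$ be the part of $m_0$ that comes from $G$. The change of variables $\Phi$ gives $m_\tau\ge(1-o(1))m_0^G$ everywhere. Hence $\int\min(m_0,m_\tau)\to1$, uniformly in $\tau$. On $G$ the data contain the first $n$ observations, which completes the proof. \qed

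\subsection{Proofs of Theorems \ref{th:up} and \ref{th:low}}

On $\Omega_n$ we have $\mathcal D(\delta^\star)<n^2$, and so
$$
\mathcal D(\widehat\delta)+n^2\|\widehat\beta\|_0<n^2(\|\beta^\star\|_0+1).
$$
Thus $\|\widehat\beta\|_0\le\|\beta^\star\|_0$ and $\widehat\delta\in\mathcal C_n$. If $s=p$, then $\widehat\delta_{\rm ML}\in\mathcal C_n$ as well. Propositions \ref{pr:beta} and \ref{pr:gamma} give the error bounds. If $\beta^\star_{\min}>e^{-\rho b_n}$, then w.h.p.\ $\widehat\beta$ has the correct signs on the support of $\beta^\star$. Since $\|\widehat\beta\|_0\le\|\beta^\star\|_0$, it vanishes elsewhere. This proves Theorem \ref{th:up}.

For Theorem \ref{th:low}(i), apply Proposition \ref{pr:mix} with $(1+\rho)/2$, which is supercritical. Fix an integer $k$, and consider $\tau=3ie^{-\rho b_n}$ for $0\le i<k$. The $k$ events $\{|\widetilde\beta_{i_0}-\beta^\star_{i_0}-\tau|\le e^{-\rho b_n}\}$ are disjoint. One of them therefore has probability at most $1/k+o(1)$ under the corresponding $\mathbb Q_\tau$, which is a mixture over $\mathcal V_n$. Since $k$ is arbitrary, (i) follows.

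For (ii), take $S=\operatorname{supp}\beta^\star$ and $\tau=e^{-\rho b_n}$. The support is $S$ under $\mathbb Q_0$ and $S\cup\{i_0\}$ under $\mathbb Q_\tau$, and $\beta_{\min}\ge e^{-\rho b_n}$ in both cases. By Proposition \ref{pr:mix}, the two error probabilities add up to at least $1-o(1)$. \qed

\subsection{Proof of Theorem \ref{th:law}}

We take $s=p$, so that (A3) holds, and we put $z_n=nh(n)\asymp b_n$. We first show that the gradients at the large counts are in general position.

\begin{lemma}\label{lem:gen}
Fix $\varepsilon>0$. Conditionally on $\max_{t\le\ell}R_t>\varepsilon z_n$, the probability that $|\nabla W_T(\delta^\star)'w|\le e^{-3\log^5n}$ tends to $0$, uniformly over $\|w\|=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:multi}, \eqref{eq:Rtail} and \eqref{eq:slow}, the conditioning event has probability asymptotic to $\bar\ell/(\varepsilon n)$. We may thus discard events of probability $o(1/n)$. By \eqref{eq:clean}, we may assume that the block is clean at level $\varepsilon z_n$.

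We may also assume that every lag $j\le q$ is a difference of two elements of $\{t<T:Y_t\ne0\}\cup\{T\}$. For the positive lag, this holds because $T-u=j_+$. For a negative lag $j$, define $\varphi^{(j)}$ like $\varphi$, but keep only the times $t$ such that no two elements of $\{v<t:Y_v\ne0\}\cup\{t\}$ differ by $j$. This condition is $\F_{t-1}$-measurable. It is inherited by every earlier time with a nonzero count, and it excludes $Y_{t-j}\ne0$. The proof of \eqref{eq:phi} therefore gives
$$
\varphi^{(j)}(y)\le y^{-2}\sum_{i\ne j:\,\gamma^\star_i<0}|\gamma_i^\star|\,\varphi^{(j)}\big(\log(y/|\gamma_i^\star|)\big)+O(y^{-7/3}).
$$
By \eqref{eq:shift} and \eqref{eq:phi2}, the number $\theta=\limsup_{y\to\infty}\varphi^{(j)}(y)/\varphi(y)\le1$ satisfies $\theta\le(1-|\gamma_j^\star|/g_-)\theta$. So $\theta=0$. Integrating as in \eqref{eq:Rtail}, we see that the clean blocks that miss lag $j$ have probability $o(1/n)$.

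Near $\delta^\star$ we use the smooth coordinates $(a,\log|\alpha_1|,\dots,\log|\alpha_q|,\beta)$, and we write $w=(w_0,w_1,\dots,w_q,w_\beta)$. It suffices to prove the claim in these coordinates with the threshold $e^{-2\log^5n}$. If $\|w_\beta\|\ge e^{-\log^5n}$, it follows from \eqref{eq:ball} applied to $x_T$. Otherwise, replacing $w_\beta$ by $0$ changes $\nabla W_T'w$ by at most $Me^{-\log^5n}$.

So let $w_\beta=0$. By \eqref{eq:V},
$$
\nabla W_T'w=w_0+\nabla V_T'w,\qquad\nabla V_t'w=\sum_j\gamma_j^\star R_{t-j}(w_j-\nabla V_{t-j}'w).
$$
Fix $T$ and the times of the nonzero counts before $T$. Then $\nabla W_T'w$ is a polynomial in the corresponding residuals, of degree at most one in each. Its constant term is $w_0$. Let $t_0<\dots<t_m=T$ be a path through these times, with steps at most $q$. The coefficient of $R_{t_0}\cdots R_{t_{m-1}}$ is $\pm w_{t_1-t_0}\prod_i\gamma^\star_{t_{i+1}-t_i}$. Every lag is the first step of such a path, so some coefficient has modulus at least $B^{-T}\ge n^{-C}$.

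Substitute the residuals in chronological order, and let $\Delta$ be the largest modulus of a coefficient at a given stage. After the next residual $R\le n^2$ is substituted, one of the coefficients is $AR+A'$, where $\max(|A|,|A'|)=\Delta$. Either $|A|\ge\Delta/(2n^2)$, or $|AR+A'|\ge\Delta/2$. The conditional density of $R$ is at most $Q$. So, as in the proof of Lemma \ref{lem:small}, each substitution multiplies the expectation of $\Delta^{-1/2}$ by at most $CnQ$.

Summing over the $n^C$ choices of times, we find that the blocks under consideration satisfy $|\nabla W_T'w|\le\eta$ with probability at most $e^{C\log^4n}\eta^{1/2}$. For $\eta=2Me^{-\log^5n}$, this is $o(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
By \eqref{eq:multi}, w.h.p.\ none of blocks $1,\dots,N^-$ has two residuals above $n^{3/4}$, and block $0$ and blocks $N^-+1,\dots,N^+$ have none. Moreover, $N^-\,\P(\max_{t\le\ell}R_t>vz_n)\to1/v$ for every $v>0$. Let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the ordered residuals of the sample. The Poisson limit for independent blocks gives
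\begin{equation}\label{eq:ppp}
(R_{(k)}/z_n)_{k\le d+1}\longrightarrow(1/\Gamma_k)_{k\le d+1}
\end{equation}
in distribution, where the $\Gamma_k$ are the points of a unit Poisson process.

By \eqref{eq:clean}, w.h.p.\ the $d$ largest residuals occur at the times $u$ of $d$ clean blocks. Let $T_1,\dots,T_d$ be the corresponding times $T$. Since only one coefficient is positive,
\begin{equation}\label{eq:top}
W_{T_k}^\star=g_+R_{(k)}+O(\log^3n),\qquad W_t^\star\le g_+R_{(d+1)}+C\ \text{ for all other }t\le n .
\end{equation}
Condition on the history of each block up to its time $T-1$, and on the $x_T$. The counts $Y_T$ are then independent and Poisson, and the ranking of the $R_u$ is fixed. Hence the variables $Z_k=(Y_{T_k}-\mu^\star_{T_k})/(\mu^\star_{T_k})^{1/2}$, $k\le d$, converge to independent standard normal variables.

For fixed $\varepsilon$, the number of blocks with a residual above $\varepsilon z_n$ is tight. Given their indices, these blocks are independent and have the conditional law of Lemma \ref{lem:gen}. Apply this lemma successively, with $w$ orthogonal to the previous gradients. W.h.p., any $d$ of their gradients $\nabla W_T$ have a determinant of modulus at least $e^{-C\log^5n}$, where $C$ may now depend on $d$. Letting $\varepsilon\to0$, we see that this holds w.h.p.\ for $T_1,\dots,T_d$.

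By Lemma \ref{lem:der} and the inverse function theorem, the map $\Psi(\delta)=(W_{T_k}(\delta))_{k\le d}$ is then bi-Lipschitz, with constants $e^{O(\log^5n)}$, on a ball of radius $e^{-O(\log^5n)}$ around $\delta^\star$. Its image contains a ball of radius $e^{-O(\log^5n)}$ around $\Psi(\delta^\star)$.

By Theorem \ref{th:up} with $\rho=1/\log n$, the first ball contains $\widehat\delta_{\rm ML}$ w.h.p. It also contains a point $\delta^\circ\in\Theta$ with $\Psi(\delta^\circ)=(\log Y_{T_k})_{k\le d}$. By Lemma \ref{lem:fit}(i) and the definition of $\Omega_n$, both points are within
$$
r_n=\exp\big(-g_+R_{(d)}/2+C\log^5n\big)
$$
of $\delta^\star$.

By \eqref{eq:ppp}, $R_{(d)}-R_{(d+1)}$ is of exact order $z_n$ in probability. So \eqref{eq:top} and Lemma \ref{lem:der} show that, within distance $r_n$ of $\delta^\star$, the terms of $L$ at times other than $T_1,\dots,T_d$ vary in total by $o_P(1)$. The remaining $d$ terms are all maximal at $\delta^\circ$. Hence
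$$
2\big(L(\widehat\delta_{\rm ML})-L(\delta^\star)\big)=2\sum_{k\le d}Y_{T_k}\psi\big(W^\star_{T_k}-\log Y_{T_k}\big)+o_P(1)=\sum_{k\le d}Z_k^2+o_P(1).
$$
This is the second limit.

The same comparison with $\delta^\circ$ shows that the terms of $\mathcal D(\widehat\delta_{\rm ML})$ at the times $T_k$ are $o_P(1)$. Therefore
$$
(\mu^\star_{T_d})^{1/2}\big(W_{T_d}(\widehat\delta_{\rm ML})-W^\star_{T_d}\big)=Z_d+o_P(1).
$$
Since $W_{T_d}$ is $M$-Lipschitz, w.h.p.\ $\|\widehat\delta_{\rm ML}-\delta^\star\|\ge(nM)^{-1}(\mu^\star_{T_d})^{-1/2}$. Together with the upper bound $r_n$, this gives w.h.p.
$$
-2\log\|\widehat\delta_{\rm ML}-\delta^\star\|=g_+R_{(d)}+O(\log^5n).
$$
The first limit now follows from \eqref{eq:ppp}.
\end{proof}

\section{Conclusion}\label{sec:conc}

When the coefficients of a Poisson GLARMA model take both signs, the accuracy of inference is governed by the few largest counts. We have found the size of these counts, the optimal rate of estimation and the threshold for variable selection. The results are also a warning for modelling: such a specification implies counts of infinite stationary mean, however small its coefficients are.

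The results have limits. They are asymptotic, and the constant in \eqref{eq:bn} can be very small, so a short series may contain no cascade. The covariates are assumed continuous and independent over time, and null or infinitely many $\gamma_j^\star$ are not covered. The estimator $\widehat\delta$ is a global optimizer, and we do not claim that it can be computed in polynomial time. Finally, for fixed $s$ and several positive coefficients, we obtain the order of the logarithm of the error but not its limit law.

\end{document}
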